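\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newenvironment{proof}{{\noindent \em Proof.}}{\hfill $\fbox{}$ \vspace*{5mm}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\one}{{\bf 1}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\off}{{\rm off}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\BE}{\begin{equation}}
\newcommand{\EE}{\end{equation}}

\begin{document}

\title{\bf The Worst-Case Number of Rotations of the Classical Jacobi Method for Real, Complex and Quaternion Matrices}
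\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case number of rotations of the classical (largest-pivot) Jacobi method, up to absolute constant factors. Arithmetic is exact and ties are broken in a fixed order. For real, complex or quaternion Hermitian matrices of sufficiently large order $n$, and for every $0<\varepsilon\le 1/2$, the worst-case number of rotations needed to reduce the off-diagonal norm by the factor $\varepsilon$ is of order
\[
n^2\min\Big\{L,\; n\log\Big(2+\frac{L}{n\log n}\Big)\Big\},\qquad L=\log\frac1\varepsilon .
\]
Thus Jacobi's linear estimate gives the right order for the first $\Theta(n)$ sweeps, and afterwards the convergence is superlinear uniformly in the spectrum. The same result holds for the one-sided classical Jacobi method for the singular value decomposition. We also obtain a quadratic convergence estimate that allows clustered eigenvalues and has neither a smallness assumption nor a dimensional factor.
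\end{abstract}

\vspace{3mm}
{\bf Keywords.} Classical Jacobi method; quaternion matrix; singular value decomposition; worst-case complexity; quadratic convergence

\vspace{3mm}
{\bf AMS subject classifications.} 65F15, 15A18, 15B33, 65Y20

\section{Introduction}\label{sec1}
Jacobi's method \cite{j46} diagonalizes a symmetric matrix by repeatedly annihilating its largest off-diagonal entry with a plane rotation. Applied implicitly to $A^*A$, such rotations orthogonalize the columns of $A$ and give its singular value decomposition (SVD) \cite{h58}. Quaternion versions were developed in \cite{bs07,mjb18,mb18}. Jacobi's own argument shows that $O(\log(1/\varepsilon))$ sweeps reduce the off-diagonal norm by the factor $\varepsilon$, where a sweep consists of $N=n(n-1)/2$ rotations.

Much work has gone into explaining why the method is usually faster than this. Quadratic convergence of classical and cyclic Jacobi methods was studied by Henrici \cite{he58}, Sch\"onhage \cite{s61,s64} and Wilkinson \cite{w62}. Multiple eigenvalues were treated by van Kempen \cite{vk66} and Levinson \cite{l66}. In \cite{h91}, Hari gave sharp bounds for the serial orderings, including the case of clusters. In \cite{mb18}, Ma and Bai presented structure-preserving one-sided algorithms for the quaternion SVD. They gave a linear estimate for the classical pivot rule, and a local quadratic estimate for the cyclic rule with multiple singular values.

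The quadratic estimates apply once the off-diagonal norm is small compared with a spectral gap. They therefore give no bound that is uniform over all matrices. They also say little when the singular values decay quickly, as they do for the color images in \cite[Section 4]{mb18}. Recent complexity results still use the linear rate, for the classical rule \cite{dp26} and for random pivots \cite{ds25}, or bound the cost of a single sweep \cite{dlsw25}. To our knowledge, the true worst-case number of rotations of the classical method has not been determined.

In this paper, we show that for large $n$ and $0<\varepsilon\le1/2$, in exact arithmetic and with a fixed order for ties, the worst-case number of sweeps has the following order, where $L=\log(1/\varepsilon)$:
\[
\left\{\begin{array}{ll}
L, & L\le n,\\[1mm]
n, & n\le L\le n\log n,\\[1mm]
n\log\big(2L/(n\log n)\big), & L\ge n\log n.
\end{array}\right.
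\]
In particular, $O(n\log(2+L))$ sweeps always suffice, whatever the gaps, while $\varepsilon=2^{-n}$ can require a number of rotations of order $n^3$. The upper bound rests on a special feature of the classical rule: an annihilated entry is refilled no faster than the two diagonal entries in its row and column move. We control this motion by convex functions of the diagonal. The monotone spreading of the diagonal was used earlier by Mascarenhas \cite{m95} to prove that the diagonal converges for every ordering. The lower bound uses matrices with an eigenvalue of high multiplicity, near which further eigenvalues are placed at many different scales.

Section \ref{sec2} describes the algorithm and collects some basic facts. Section \ref{sec3} contains the quadratic estimate and the upper bound. In section \ref{sec4} we construct the worst-case matrices and obtain the main result, Theorem \ref{thm:main}. Section \ref{sec5} concludes the paper.

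\section{Preliminaries}\label{sec2}
In this section, we fix the notation and record the properties of Jacobi rotations that are needed later. The letters $c$ and $C$ in estimates denote positive absolute constants that may change from line to line. Constants implied by $O(\cdot)$ are also absolute. We write $\bfe_k$ for a unit coordinate vector, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. For a real, complex or quaternion Hermitian matrix $B=(b_{pq})$ of order $n\ge2$, let
\[
\off(B)=\Big(\sum_{p\ne q}|b_{pq}|^2\Big)^{1/2},\qquad \mu(B)=\max_{p\ne q}|b_{pq}|.
\]
We call $\mu(B)$ the {\em level} of $B$. Clearly $\mu(B)\le\off(B)\le n\mu(B)$.

\begin{algorithm}\label{alg}
{\rm (Classical Jacobi method.) Let $B^{(0)}=B$. At time $\ell=0,1,\ldots$, choose an entry $b_{pq}$ of $B^{(\ell)}$ with $p<q$ and $|b_{pq}|=\mu(B^{(\ell)})$, called the pivot. Set $B^{(\ell+1)}=G^*B^{(\ell)}G$, where
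\[
G=I_n+[\bfe_p,\bfe_q]\left[\begin{array}{cc}\cos\theta-1& s\\ -\bar s&\cos\theta-1\end{array}\right][\bfe_p,\bfe_q]^T,\qquad
s=\frac{b_{pq}}{|b_{pq}|}\sin\theta,\qquad \cot2\theta=\frac{b_{qq}-b_{pp}}{2|b_{pq}|},
\]
and $-\pi/4<\theta\le\pi/4$. If $B^{(\ell)}$ is diagonal, set $G=I_n$.}
\end{algorithm}

The one-sided classical method for $A$, in particular the structure-preserving version \cite[Algorithm 3.6]{mb18}, performs exactly these rotations for $B=A^*A$.

We fix an arbitrary linear order on the index pairs and break ties according to it. The upper bounds below hold for every way of breaking ties. For each of the three number systems, define
\[
W(n,\varepsilon)=\max_B\,\min\{\ell:\ \off(B^{(\ell)})\le\varepsilon\,\off(B)\},
\]
where $B$ ranges over the Hermitian matrices of order $n$.

The first lemma describes a single step. The quantity $\Delta$ in it is the one that Shao and Nakatsukasa \cite{sn26} use to select pivots.

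\begin{lemma}\label{lem:step}
In a step of Algorithm \ref{alg}, let $a=|b_{pq}|$, $g=|b_{pp}-b_{qq}|$ and $\Delta=a|\tan\theta|$.
\begin{itemize}
\item[{\rm (1)}] The entries $b_{pp}$ and $b_{qq}$ move away from each other by $\Delta$ each. Their new distance is $\sqrt{g^2+4a^2}$, and $\Delta\le\min\{a,a^2/g\}$.
\item[{\rm (2)}] The quantity $\off^2$ decreases by $2a^2$.
\item[{\rm (3)}] Every off-diagonal entry in row $p$ or $q$, other than $b_{pq}$ and $b_{qp}$, changes by at most $2\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
A diagonal unitary similarity makes $b_{pq}$ real, so (1) and (2) are the usual formulas for a real rotation. All off-diagonal entries have modulus at most $a$. Hence the change in (3) is at most $(1-\cos\theta+|\sin\theta|)a\le2\Delta$.
\end{proof}

Part (2) gives Jacobi's estimate
\BE\label{eq:lin}
\off(B^{(\ell)})^2\le(1-1/N)^\ell\,\off(B)^2 .
\EE

Next, we recall the theorems of Hoffman--Wielandt and Ostrowski \cite[Sections 6.3 and 4.5]{hj13}. Eigenvalues are listed in increasing order.

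\begin{lemma}\label{lem:hw}
{\rm (1)} If $B$ and $B'$ are Hermitian, then $\sum_i(\lambda_i(B)-\lambda_i(B'))^2\le\|B-B'\|_F^2$.

{\rm (2)} If $B$ is real symmetric and $S$ is real and invertible, then $\lambda_i(S^TBS)=t_i\lambda_i(B)$, where $\|S^{-1}\|^{-2}\le t_i\le\|S\|^2$.
\end{lemma}

Part (1) extends to quaternion matrices through the real counterpart (see \cite[Section 2]{mb18}), which repeats each eigenvalue four times and doubles the Frobenius norm. Finally, we bound the cumulative effect of many steps.

\begin{lemma}\label{lem:sum}
Let $\off(B^{(d)})\le\sigma$. The following statements hold from time $d$ on.
\begin{itemize}
\item[{\rm (1)}] At most $\sigma^2/(2h^2)$ pivots have modulus larger than $h$.
\item[{\rm (2)}] The steps with $|b_{pp}-b_{qq}|\ge g$ change any given entry by at most $\sigma^2/g$ in total, not counting the steps that annihilate it as the pivot.
\item[{\rm (3)}] Each diagonal entry stays within $4n\sigma$ of its value at time $d$.
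\end{itemize}
\end{lemma}
\begin{proof}
The squared moduli of the pivots sum to at most $\sigma^2/2$. This and Lemma \ref{lem:step} give (1) and (2). A diagonal entry is always within $\sigma$ of the spectrum by Lemma \ref{lem:hw}, and it moves by at most $\sigma$ in one step. It therefore stays in one component of the closed $2\sigma$-neighborhood of the spectrum, which gives (3).
\end{proof}

\section{Convergence of the classical Jacobi algorithm}\label{sec3}
In this section, we bound the number of rotations from above. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $B$. For $\delta>0$, a nonempty finite set $\cC\subset\R$ is {\em $\delta$-separated} if any two of its points are at least $\delta$ apart. The main estimate compares the spectrum with an arbitrary set of this kind.

\begin{proposition}\label{prop:key}
There is an absolute integer $C_0$ with the following property. Let $\sigma>0$ and $\off(B^{(d)})\le\sigma$. Let $\cC$ be $\delta$-separated, $u_i=\dist(\lambda_i,\cC)$, and
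\[
K=\frac{\sigma^2}{\delta}+\sum_{u_i\le4\sigma}u_i+\frac{\sigma}{\sqrt n}\,\#\{i:u_i>\sigma\}.
\]
Then $\off(B^{(d+C_0N)})\le\frac12\min\{\sigma,K\}$.
\end{proposition}
\begin{proof}
By (\ref{eq:lin}), three sweeps reduce the off-diagonal norm to at most $\sigma/4$. So we may assume that $\sigma\le\delta/2$, and it suffices to reach a level at most $K/(2n)$ in $O(n^2)$ steps. By Lemma \ref{lem:sum}(1), a level at most $\sigma/n$ is reached within $n^2/2$ steps. We restart the clock there, and denote the matrix at the new time $0$ by $B=(b_{pq})$.

For $0<h\le\sigma/n$, let $t(h)$ be the first time at which the level is at most $h$. Let $V_p$ be the total distance traveled by the $p$-th diagonal entry up to time $t(h)$. We first show that
\BE\label{eq:travel}
\sum_{p=1}^n\min\{V_p,h\}\le129K .
\EE

Let $\chi$ be the function on $[0,\infty)$ that interpolates the points $(0,0)$, $(h,1)$, $(\delta/2,0)$ linearly and vanishes beyond $\delta/2$. Define
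\[
\psi(y)=\int_0^{\dist(y,\cC)}\chi(u)\,du,\qquad f(y)=\psi(y)+\frac{2y^2}{\delta},\qquad \Phi_\ell=\sum_pf(b_{pp}^{(\ell)}).
\]
The function $\psi$ is continuously differentiable and $1$-Lipschitz, and $0\le\psi\le\dist(\cdot,\cC)$. Since $h\le\delta/4$, we have $\psi''\ge-4/\delta$ almost everywhere. Thus $f$ is convex, and $f''\ge1/h$ within distance $h$ of $\cC$. By Lemmas \ref{lem:step}(1) and \ref{lem:hw}(1), $\Phi_\ell$ increases to $\Phi_\infty=\sum_if(\lambda_i)$.

We bound the total increase of $\Phi$. Let $I=\{p:\dist(b_{pp},\cC)>2\sigma\}$. By Lemma \ref{lem:hw}(1), $|I|\le\#\{i:u_i>\sigma\}$. Obtain $B'$ from $B$ by setting to zero all off-diagonal entries in the rows and columns of $I$. Since the level is at most $\sigma/n$,
\[
\|B-B'\|_F\le\sigma\min\{1,\sqrt{2|I|/n}\}.
\]
The eigenvalues of $B'$ are the $b_{pp}$ with $p\in I$, together with $n-|I|$ numbers within $3\sigma$ of $\cC$. By Lemma \ref{lem:hw}(1) and the Cauchy--Schwarz inequality, we can label the eigenvalues of $B$ so that
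\[
\sum_{p\in I}|\lambda_p-b_{pp}|\le\sqrt2\,|I|\sigma/\sqrt n\qquad\mbox{and}\qquad u_p\le4\sigma\quad(p\notin I).
\]
As $\sum_p\lambda_p^2-\sum_pb_{pp}^2\le\sigma^2$, it follows that
\BE\label{eq:budget}
\Phi_\infty-\Phi_0+\sum_{p\notin I}\psi(b_{pp})\le\sum_{p}\psi(\lambda_p)-\sum_{p\in I}\psi(b_{pp})+\frac{2\sigma^2}{\delta}\le2K .
\EE

Call a diagonal entry {\em central} while it is within $h/2$ of $\cC$. Consider a step before time $t(h)$ whose diagonal entries are $y\le z$, with at least one of them central. It increases $\Phi$ by
\[
\int_0^\Delta\big(f'(z+u)-f'(y-u)\big)\,du .
\]
The pivot exceeds $h$ in modulus, so $z-y+2\Delta>2h$. For $u\ge\Delta/2$, the interval $[y-u,z+u]$ thus has length at least $h$ and contains a central entry. On a subinterval of length $h/2$ we then have $f''\ge1/h$. Hence the step increases $\Phi$ by at least $\Delta/4$.

Let $V_p'$ be the part of $V_p$ that comes from steps at whose start the $p$-th entry is central. By (\ref{eq:budget}), $\sum_pV_p'\le16K$. If $\dist(b_{pp},\cC)\le h/4$, then $V_p'\ge\min\{V_p,h/4\}$, so these indices contribute at most $64K$ to (\ref{eq:travel}). Each remaining index $p\notin I$ has $\psi(b_{pp})\ge h/32$, so by (\ref{eq:budget}) these also contribute at most $64K$. The indices in $I$ contribute at most $|I|h\le K$. This proves (\ref{eq:travel}).

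We now count the steps. By Lemma \ref{lem:step}(3), the $(p,q)$ entry at time $t(h)$ is within $2(V_p+V_q)$ of zero if it has been a pivot, and within $2(V_p+V_q)$ of $b_{pq}$ otherwise. Its modulus is at most $h$. In the second case, $V_p+V_q\le h/2$ therefore forces $|b_{pq}|\le2h$. Consequently,
\[
\frac{\off(B^{(t(h))})^2}{h^2}\le C\sum_{\substack{p\ne q\\ |b_{pq}|\le2h}}\frac{|b_{pq}|^2}{h^2}+C\sum_{p\ne q}\frac{\min\{V_p,h\}+\min\{V_q,h\}}{h}.
\]
Lemma \ref{lem:sum}(1) and (\ref{eq:travel}) then give
\[
t(h/2)-t(h)\le C\sum_{\substack{p\ne q\\ |b_{pq}|\le2h}}\frac{|b_{pq}|^2}{h^2}+\frac{CnK}{h}.
\]
Sum this over the values $h=2^{-j}\sigma/n$, $j\ge0$, that exceed $K/(2n)$. Each pair $(p,q)$ contributes a geometric series with sum $O(1)$, and the last terms sum to $O(n^2)$. Hence a level at most $K/(2n)$ is reached in $O(n^2)$ steps.
\end{proof}

Since $K\le\sigma^2/\delta+2\sum_iu_i$, we obtain at once a quadratic convergence theorem that is valid at every stage of the iteration.

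\begin{theorem}\label{thm:quad}
For every Hermitian matrix $B$, every $\delta$-separated set $\cC$ and every $d\ge0$,
\[
\off(B^{(d+C_0N)})\le\frac{\off(B^{(d)})^2}{\delta}+\sum_{i=1}^n\dist(\lambda_i,\cC).
\]
\end{theorem}

If $\cC$ is the set of distinct eigenvalues, the last sum vanishes, whatever the multiplicities. The next theorem removes all dependence on the spectrum by letting $\cC$ vary during the iteration.

\begin{theorem}\label{thm:upper}
For $n\ge2$, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$,
\[
W(n,\varepsilon)\le Cn^2\min\Big\{L,\;n\log\Big(2+\frac{L}{n\log n}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
The bound $Cn^2L$ follows from (\ref{eq:lin}). For the other bound we cluster the spectrum. Start with $n$ groups, each consisting of one eigenvalue and located at that eigenvalue. Repeatedly take two closest groups, move the smaller one to the location of the larger one, and merge them. Let the $i$-th merge move $r_i$ eigenvalues over the distance $g_i$. Then $g_1\le\cdots\le g_{n-1}$. The moved groups with $2^a\le r_i<2^{a+1}$ are pairwise disjoint, so there are at most $n/2^a$ of them. Thus
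\BE\label{eq:tree}
\sum_i(1+\log r_i)=O(n),\qquad\sum_ir_i=O(n\log n).
\EE

Let $\cC_\delta$ be the set of locations left after all merges with $g_i<\delta$. It is $\delta$-separated. Put
\[
\varrho(\sigma)=\sum_{g_i\le6\sigma}r_ig_i,\qquad R(\sigma,\delta)=\sum_{6\sigma<g_i<\delta}r_i ,
\]
and suppose that $\varrho(\sigma)\le\sigma$. At most $R(\sigma,\delta)$ eigenvalues are moved by a merge with $6\sigma<g_i<\delta$. Before its first such move, an eigenvalue has traveled at most $\sigma$, and its group is more than $6\sigma$ away from $\cC_\delta$. So its original distance from $\cC_\delta$ exceeds $5\sigma$. The distances of all other eigenvalues from $\cC_\delta$ sum to at most $\varrho(\sigma)$. For $\cC=\cC_\delta$, we therefore have
\BE\label{eq:K}
K\le\sigma^2/\delta+\varrho(\sigma)+R(\sigma,\delta)\,\sigma/\sqrt n .
\EE

Let $\sigma_j=\off(B^{(jC_0N)})$, so that $\sigma_{j+1}\le\sigma_j/2$. We must count the indices $j$ with $\sigma_{j+1}>\varepsilon\sigma_0$. Call such an index {\em exceptional} if one of the following holds:
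\[
\mbox{(a) }\varrho(\sigma_{j+1})>\sigma_{j+1};\qquad
\mbox{(b) }6\sigma_{j+1}<g_i\le6\sigma_j\mbox{ for some }i;\qquad
\mbox{(c) }R(\sigma_j,n\sigma_j)>n^{1/4}.
\]
By (\ref{eq:tree}), the number of indices of type (a) is at most
\[
\sum_{i:\,g_i>0}\ \sum_{j:\,6\sigma_j\ge g_i}\min\{1,r_ig_i/\sigma_j\}\le C\sum_i(1+\log r_i)=O(n).
\]
There are fewer than $n$ indices of type (b). Each $r_i$ occurs in $O(\log n)$ of the sums $R(\sigma_j,n\sigma_j)$, so there are $O(n^{3/4}\log^2n)=O(n)$ indices of type (c).

If $j$ is not exceptional, then $\varrho(\sigma_j)=\varrho(\sigma_{j+1})\le\sigma_{j+1}$. Proposition \ref{prop:key} and (\ref{eq:K}) give
\[
\sigma_{j+1}\le\sigma_j^2/\delta+R(\sigma_j,\delta)\,\sigma_j/\sqrt n\qquad\mbox{for every }\delta>0 .
\]
Some $g_i$ exceeds $6\sigma_j$, since otherwise $\delta\to\infty$ would give $\sigma_{j+1}=0$. Let $g$ be the least such $g_i$. The choices $\delta=n\sigma_j$ and $\delta=g$ yield
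\[
\sigma_{j+1}\le2n^{-1/4}\sigma_j,\qquad\sigma_{j+1}\le\sigma_j^2/g .
\]
Suppose that $k_g\ge1$ nonexceptional indices have the same $g$. After the first of them, $\log(g/\sigma_j)$ is at least $\frac14\log n$, and each later one at least doubles this quantity. Together they decrease $\log\sigma_j$ by at least $\frac14(2^{k_g-1}-1)\log n$. Hence $\sum_g(2^{k_g-1}-1)\le4L/\log n$. There are fewer than $n$ values of $g$, so concavity of the logarithm gives
\[
\sum_gk_g\le n+n\log_2\Big(1+\frac{4L}{n\log n}\Big).
\]
Adding the exceptional indices and multiplying by $C_0N$ completes the proof.
\end{proof}

\section{Worst-case examples}\label{sec4}
In this section, we show that Theorem \ref{thm:upper} is sharp. All matrices constructed here are real. We first build two examples of low rank, and then show how to make one matrix run through an example many times.

If a diagonal entry is far from all the others, a rotation in its column does almost nothing except set the pivot to zero. About half of our columns will be of this kind, and the remaining rotations will keep refilling them. The following definition models one such column by a vector $x$.

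\begin{definition}\label{def:slow}
{\rm Let $H$ be real symmetric of order $m$ and let $x\in\R^m$. The level of the pair $(H,x)$ is $\max\{\mu(H),\|x\|_\infty\}$. A {\em $\tau$-run} is a finite sequence of moves of three kinds.
\begin{itemize}
\item A {\em rotation} replaces $(H,x)$ by $(G^THG,G^Tx)$, where $G$ is the Jacobi rotation for an off-diagonal entry of $H$ whose modulus equals the level.
\item A {\em deletion} sets to zero an entry of $x$ whose modulus equals the level.
\item A {\em perturbation} adds a symmetric matrix to $H$ and a vector to $x$. The moduli of all entries of all perturbations in the run sum to at most $\tau$.
\end{itemize}
The pair is {\em $(Z,\tau)$-slow} if $\|H\|\le1$, $\|x\|\le1$, the nonzero eigenvalues of $H$ have modulus at least $\tau$, and every $\tau$-run from $(H,x)$ that ends at a level at most $\tau$ contains at least $Z$ deletions of entries of modulus larger than $\tau$. The order and rank of the pair are those of $H$.}
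\end{definition}

A slow pair remains slow when $\tau$ is decreased.

\subsection{Two examples of low rank}
In the first example the nonzero eigenvalues decay geometrically. Each of them causes a fixed fraction of $x$ to be refilled.

\begin{example}\label{ex:1}\upshape
Fix a sufficiently small absolute constant $\rho>0$, and then a sufficiently large integer $\kappa$. For $J\ge1$, take $J$ indices $h_1,\ldots,h_J$, called hubs, and $M=2^{(\kappa+1)J+1}$ further indices
\[
k=(\beta,\omega,\varsigma)\in\{0,1\}\times\{0,1\}^{\kappa J}\times\{\pm1\}^J .
\]
For $1\le j\le J$, define a vector $v_j$ by $v_j(h_j)=4$, $v_j(h_i)=0$ for $i\ne j$, and
\[
v_j(k)=\varsigma_j\,\omega_j\Big(3-\beta-\sum_{d=1}^{\kappa J-j}2^{-d}\omega_{j+d}\Big).
\]
Let $P$ be the projector that sets the coordinates with $\beta=1$ to zero, and put
\[
H=\sum_{j=1}^J\rho^{j-1}v_jv_j^T,\qquad x=\frac12\sum_{j=1}^J\rho^{j-1}Pv_j .
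\]
\end{example}

\begin{lemma}\label{lem:ex1}
A scalar multiple of the pair in Example \ref{ex:1} is $(JM/4,\,2^{-CJ})$-slow. It has order $M+J$ and rank $J$.
\end{lemma}
\begin{proof}
Except in the final scaling, the implied constants in this proof do not depend on $\rho$ or $\kappa$. A {\em cell} is a set of indices with the same $(\beta,\omega)$. On each cell the $v_j$ have constant moduli and are mutually orthogonal. In particular, the nonzero eigenvalues of $H$ are $\rho^{j-1}\|v_j\|^2$. Apart from its hub, $v_j$ has $M/2$ nonzero entries, and their moduli are equidistributed on a grid in $(1,3]$ of spacing $2^{j-\kappa J}$.

Let $\epsilon_j=\rho^{-3j}2^{J-\kappa J}$. We choose $\kappa$ so that $\epsilon_{J+1}\sqrt M\le\rho^2$ for all $J\ge1$. Consider a run whose perturbations total at most $\rho^J\epsilon_1$. We show that it passes through $J$ stages. In stage $j$ we divide all entries by $\rho^{j-1}$, and we call $h_1,\ldots,h_{j-1}$ {\em old} and all other indices {\em live}. The stage starts in the following state.
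\begin{itemize}
\item[$({\rm I}_j)$] On the live indices, $H$ and $x$ differ entrywise by at most $\epsilon_j$ from $\sum_{d\ge0}\rho^dv_{j+d}v_{j+d}^T$ and $\frac12\sum_{d\ge0}\rho^dPv_{j+d}$. For each live $k$, the vector $(H_{h_ik})_{i<j}$ has norm at most $\epsilon_j\sqrt M$.
\end{itemize}
The state $({\rm I}_1)$ holds initially. Moves that involve only old indices change neither the live entries nor these norms, so we ignore them.

Assume $({\rm I}_j)$. Let $H_0$ be the live block at the start of the stage, and write
\[
h=h_j,\quad v=v_j,\quad w_d=v_{j+d},\quad R=\sum_{d\ge1}\rho^dw_dw_d^T,\quad\zeta=\epsilon_j/\rho .
\]
Then $\zeta\sqrt M\le\rho^2$ and $\zeta\le2^{-J}$. Also, $\zeta$ exceeds both $1/M$ and the grid spacing.

We claim that the next moves, apart from perturbations, are rotations $(h,k)$, one for each $k\ne h$ in the support of $v$. Such a $k$ is called {\em treated} after its rotation. At any moment, let $I$ consist of $h$ and the treated indices, let $v_I$ be the restriction of $v$ to $I$, and let $S=\|v_I\|^2\ge\max\{16,|I|\}$. Let $a$ be the largest $|v(k)|$ outside $I$, with $a=1$ once the support is exhausted. Let $u$ be column $h$ of the product of the rotations made so far in the stage. It is a unit vector supported on $I$, so $\|u\|_1\le\sqrt S$. We prove the claim by induction, together with
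\BE\label{eq:ind}
|v(k)|\ge a-\zeta\quad(k\in I),\qquad\|u-v_I/\sqrt S\|\le\zeta ,
\EE
and the following properties of column $f_k$ of the same product, for treated $k$:
\BE\label{eq:fk}
\|f_k\|_1=O(1),\qquad f_k^Tv=O(\zeta),\qquad f_k^Tw=w(k)+O(2^d\zeta)\quad\mbox{for }w\in\{w_d,Pw_d\}.
\EE

{\em The current entries.} Suppose that $v(k)w_d(k)\ne0$ and $|v(k)|\ge a-\zeta$. Then $\omega_{j+d}=1$, so $|v(k)|\le3-2^{-d}$ and $a\le3-2^{-d-1}$. All indices with $|v|>a$ lie in $I$. Thus
\BE\label{eq:late}
v(k)w_d(k)\ne0,\quad|v(k)|\ge a-\zeta\qquad\Longrightarrow\qquad S\ge2^{-d-3}M .
\EE
By (\ref{eq:ind}), $I$ consists of $h$, complete cells, and $O(\zeta M)$ indices with $a-\zeta\le|v|\le a$. Hence $v_I^Tw=O(\zeta M)$ for $w\in\{w_d,Pw_d\}$, and this product vanishes unless $S\ge2^{-d-3}M$. With (\ref{eq:ind}) we obtain
\BE\label{eq:uw}
u^Tw=O(2^d\zeta\sqrt S),\qquad u^Tv=\sqrt S\,(1+O(\zeta^2)).
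\EE
Summing over $d$ and using $\epsilon_j=\rho\zeta$, we find that, entrywise,
\BE\label{eq:Hu}
H_0u=\sqrt S\,\big(v+O(\rho\zeta)\big).
\EE
The perturbations contribute at most $\epsilon_j$ to any entry. So (\ref{eq:fk}) and (\ref{eq:Hu}) give the following values of the current entries, for live $k,k'\ne h$:
\BE\label{eq:entries}
\begin{array}{ll}
H_{hh}=S(1+O(\rho\zeta)),&\\[1mm]
H_{hk}=\sqrt S\,(v(k)+O(\rho\zeta)),\quad H_{kk'}=v(k)v(k')+R_{kk'}+O(\rho\zeta)&\mbox{if }k,k'\notin I,\\[1mm]
H_{hk}=O(\zeta\sqrt S),\quad H_{kk'}=R_{kk'}+O(\zeta)&\mbox{if }k\in I .
\end{array}
\EE
Let $k=(\beta,\omega,\varsigma)$ be treated, and let $\theta_0$ be defined by $\tan\theta_0=v(k)/\sqrt S$, with $S$ and $I$ taken just before its rotation. We also include in the induction the formula
\BE\label{eq:xk}
x_k=\frac12\cos\theta_0\;v(k)\Big(1-\beta-\frac{\|Pv_I\|^2}{S}\Big)+\frac12\sum_{d\ge1}\rho^d(Pw_d)(k)+O(\zeta).
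\EE

{\em The next move.} Suppose that the support of $v$ is not exhausted. The largest $|H_{hk}|$ with live $k\notin I$ is $\sqrt S(a+O(\rho\zeta))$, where $\sqrt S\ge4$ and $1<a\le3$. The entries $H_{kk'}$ and $x_k$ with live $k,k'\ne h$ are at most $3a+O(\rho)$ in modulus, and $|x_h|\le\sqrt S(\frac12+O(\zeta))$. The entries that join $h$ to a treated index, or a live index to an old one, are $O(\rho\sqrt S)$. So the next move is a rotation $(h,k)$ with $k\notin I$ and
\[
|v(k)|\ge a-O(\rho\zeta)\ge a-\zeta .
\]
By (\ref{eq:late}), $R_{kk}=O(\rho S/M)=O(\rho\zeta S)$. Write the new columns as $u\cos\theta+\bfe_k\sin\theta$ and $f_k=\bfe_k\cos\theta-u\sin\theta$, so that $\tan2\theta=2H_{hk}/(H_{hh}-H_{kk})$. Since $|\tan\theta_0|\le3/4$, (\ref{eq:entries}) gives $\theta=\theta_0(1+O(\rho\zeta))$. The new value of $\|u-v_I/\sqrt S\|^2$ is therefore at most
\[
2\big(1-\cos(\theta-\theta_0)\big)+\zeta^2\cos\theta\cos\theta_0\le O(\rho^2\zeta^2\theta_0^2)+\zeta^2\cos\theta_0\le\zeta^2 .
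\]
As $a$ does not increase, (\ref{eq:ind}) is preserved. For the new index, (\ref{eq:fk}) and (\ref{eq:xk}) follow by inserting (\ref{eq:ind}) and (\ref{eq:uw}) into the formula for $f_k$. Here we use $\sin\theta=O(S^{-1/2})$, and $(1-\cos\theta)w_d(k)=O(2^d/M)$ by (\ref{eq:late}). This proves the claim.

{\em The deletions.} We evaluate (\ref{eq:xk}). Suppose that $\beta=0$. Then $a>2$ when $k$ is treated, so only $O(\zeta M)$ indices with $\beta=1$ have been treated. If there is one, then $a\le2+\zeta$ and $S\ge M/2$. Hence $\|Pv_I\|^2/S=1-O(\zeta)$, and the first term in (\ref{eq:xk}) is $O(\zeta)$.

Suppose that $\beta=1$. Then $a\le2+\zeta$, so $\|Pv_I\|^2\ge(1-O(\zeta))M$, while $S-\|Pv_I\|^2\le M$. Hence $\|Pv_I\|^2/S\ge1/3$. The sum in (\ref{eq:xk}) vanishes and $\cos\theta_0\ge4/5$, so $|x_k|\ge1/8$.

When the support is exhausted, declare $h$ old. There are now $M/4$ entries $x_k$ with $\beta=1$ and $|x_k|\ge1/8$. Every other entry with a live index is $O(\rho)$. So these $M/4$ entries are deleted next. The remaining live entries have errors $O(\zeta)$, and the vectors that join a live index to the old ones have norm $O(\zeta\sqrt M)$. Since $O(\zeta)/\rho\le\zeta/\rho^2=\epsilon_{j+1}$, the state $({\rm I}_{j+1})$ holds.

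In the original units, the run thus makes $JM/4$ deletions of modulus at least $\rho^J/8$ before its level can fall below $\rho^J/8$. Dividing the pair by a number of size $2^{O(J)}$ makes both norms at most $1$ and finishes the proof.
\end{proof}

The second example uses the familiar behavior of a nearly diagonal $3\times3$ matrix, in which each pivot is proportional to the product of the previous two.

\begin{example}\label{ex:2}\upshape
For $m,T\ge1$, let $\eta=c/(mT)$ with $c$ sufficiently small, and let $\gamma=\eta^3$. Put
\[
F=\left[\begin{array}{ccc}1&\eta^7&0\\ \eta^7&1+\gamma&\eta^8\\0&\eta^8&1+2\gamma\end{array}\right],\quad
Y=4\eta^8\bfe_0\one^T\in\R^{3\times m},\quad
H=\left[\begin{array}{cc}F&Y\\Y^T&Y^TF^{-1}Y\end{array}\right],\quad x=2\eta^8\bfe_0,
\]
where the first three indices are $0,1,2$.
\end{example}

\begin{lemma}\label{lem:ex2}
In Example \ref{ex:2}, the pair $(H/2,x/2)$ is $(mT,\tau)$-slow with $\log(1/\tau)\le C\,9^T\log(m+1)$. It has order $m+3$ and rank $3$.
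\end{lemma}
\begin{proof}
The three nonzero eigenvalues of $H$ are close to $1$. Consider a run whose perturbations total at most $\tau_0=\eta^{2^{3T+7}}$. The letters $k,k'$ denote the last $m$ indices. The current matrix is always within $\tau_0$ of a matrix of rank $3$. As long as its leading block $F$ is close to $I_3$, we therefore have
\BE\label{eq:schur}
H_{kk'}=y_k^TF^{-1}y_{k'}+O(\tau_0),\qquad y_k=(H_{0k},H_{1k},H_{2k})^T .
\EE

We show that the run passes through rounds $t=0,\ldots,3T$. At the start of round $t$, let $(i,j,h)=(t,t+1,t+2)$ modulo $3$, and put $\alpha=|H_{ij}|$, $\beta=|H_{jh}|$, $b=\alpha\beta/\gamma$. The inductive assertion is
\BE\label{eq:round}
\begin{array}{c}
\alpha\le\eta^7,\qquad\eta^{2^{t+3}}\le\beta\le\eta\alpha,\qquad
|H_{ik}|=4\beta\,e^{O(t\eta)},\qquad|x_i|=2\beta\,e^{O(t\eta)},\\[2mm]
|H_{hi}|,\,|H_{jk}|,\,|x_j|\le\eta b,\qquad|H_{hk}|,\,|x_h|\le\eta^2b\beta/\gamma .
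\end{array}
\EE
It holds for $t=0$. The factors $e^{O(t\eta)}$ are as close to $1$ as we wish, by the choice of $c$. We have $\beta^2\le b\le\eta^4\beta$ and $\tau_0\le\beta^{16}$, so the perturbations are negligible in all estimates below. The rotations described below move each diagonal entry by $O(\eta^{11})$ in total, so the gaps are essentially unchanged. By (\ref{eq:schur}), $H_{kk'}=O(\beta^2)$, and these entries are never pivots. Deletions of the $x_k$ may occur at any time and do not affect (\ref{eq:round}).

The first rotation is $(i,j)$. Its sine $s$ satisfies $0.4\,b\le|s|\beta\le1.1\,b$. Up to factors $1+O(\eta)$, it leaves $H_{jh}$, $H_{ik}$ and $x_i$ unchanged and produces
\BE\label{eq:new}
|H_{hi}|=|s|\beta,\qquad|H_{jk}|=|s||H_{ik}|,\qquad|x_j|=|s||x_i| .
\EE

Next come the $m$ rotations $(i,k)$, in some order, each with a sine of modulus about $4\beta$. To verify this, we list their total effect. Since $|x_k|\le5\beta$ at the rotation $(i,k)$, they change $x_i$ and the entries $H_{ik'}$ not yet annihilated by $O(m\beta^2)$. They change the three quantities on the left sides of (\ref{eq:new}) by factors $1+O(\eta)$. They add $O(m\beta b)$ to $H_{ij}$ and $O(\beta b)$ to each $H_{hk}$. They do not change $H_{jh}$ or $x_h$.

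It remains to bound an entry $H_{ik}$ after its annihilation. The off-diagonal entries in row $i$ of $F^{-1}$ are $O(b)$, and so are $H_{jk}$ and $H_{hk}$ for all $k$. Thus (\ref{eq:schur}) gives $H_{kk'}=O(\beta|H_{ik}|+b^2)$. Each later rotation $(i,k')$ increases $|H_{ik}|$ by at most $O(\beta^2|H_{ik}|+\beta b^2)$, and so $H_{ik}=O(m\beta b^2)$.

The round ends with the deletion of $x_i$, which is now larger than $H_{jh}$ and all other off-diagonal entries. The new parameters satisfy $\alpha'=\beta(1+O(\eta))$, $b/3\le\beta'\le2b$ and $b'\ge\beta b/(4\gamma)$. Since $m\gamma\le\eta^2$, we have
\[
O(m\beta b)+\eta^2b\beta/\gamma\le\eta b',\qquad O(m\beta b^2)\le\eta^2b'\beta'/\gamma .
\]
Together with (\ref{eq:new}), this gives (\ref{eq:round}) for round $t+1$.

We now count the deletions, writing $\alpha_t,\beta_t$ for the parameters of round $t$. Suppose that $x_k$ is zero and that the next rotation involving $k$ is in round $t\le3T-3$. This rotation makes $|x_k|\ge7\beta_t^2$. Unless $x_k$ is deleted, the next two rounds change it by $O(\beta_{t+1}^2)$, so it stays above $6\beta_t^2$. On the other hand,
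\[
\alpha_{t+3}=O(\beta_{t+2})=O(\beta_t\beta_{t+1}/\gamma)=O(\alpha_t\beta_t^2/\gamma^2)=O(\eta\beta_t^2).
\]
Hence $x_k$ is deleted before the first rotation of round $t+3$. Each $x_k$ is thus deleted at least $T$ times at a modulus larger than $\tau_0$. The lemma follows with $\tau=\tau_0/2$.
\end{proof}

\subsection{Repeating an example}
We next show that a slow pair of rank $r$ can be repeated at a cost of only $2r+4$ indices per repetition. The idea is that rows containing no pivot have no influence on the rest of the matrix. We can thus choose such rows after seeing the earlier part of the iteration, and use them to write a fresh copy of the pair into the null space.

\begin{proposition}\label{prop:repeat}
Let $n$ be sufficiently large. Let $(H,x)$ be a $(Z,\tau)$-slow pair of order $m$ and rank $r$ with $\tau\le n^{-2}$, and let $\nu\ge1$ be an integer with $m+\nu(2r+4)\le n/2$. Then there is a real symmetric matrix $B$ of order $n$ for which Algorithm \ref{alg} has at least $\nu Z\lfloor n/2\rfloor$ pivots of modulus at least $\tau^{C\nu}\|B\|_F$.
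\end{proposition}
\begin{proof}
We write $\widetilde O(y)$ for a quantity of norm at most $\tau^{-C}y$. This notation absorbs powers of $n$. Let $\varphi=\tau^{C_1}$, where the absolute constant $C_1$ is large compared with the exponents hidden in $\widetilde O$, which do not depend on it.

Start with $B=0_{m+\nu r}\oplus\diag(1,2,\ldots,\lfloor n/2\rfloor)$, and let $\cO$ be the set of indices of the second block. We shall border this matrix $2\nu$ times. All added entries will be $\widetilde O(\varphi^2)$. By Lemma \ref{lem:sum}(3), each diagonal entry in $\cO$ then stays at distance at least $1/2$ from all other diagonal entries throughout the iteration.

{\em Step 1: one bordering.} Suppose that the current matrix $B$ has nullity at least $m$, and that its nonzero eigenvalues have modulus at least $g$, where $g\le1$. A bordering is specified by a number $\eta\in\{\varphi,\varphi^3\}$, a scale $0<s\le\eta^2g$, and a pair $(H',x')$ of order $m$ and rank $r'$. We require that $\|H'\|,\|x'\|\le1$ and that the nonzero eigenvalues of $H'$ have modulus at least $\tau$. In describing a bordering and its effect, we divide all entries by $s$.

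Let $t$ be the first time at which the level is at most $\eta$, and write $E=B^{(t)}=Q^TBQ$. The nonzero eigenvalues of $E$ have modulus at least $\eta^{-2}$. By Lemma \ref{lem:hw}(1), the indices split into a set $K$, whose diagonal entries are $\widetilde O(\eta)$, and a set $F\supset\cO$, whose diagonal entries have modulus at least $\eta^{-2}/2$. The size of $K$ is the nullity, and $E_{FF}^{-1}=O(\eta^2)$. The Schur complement of $E_{FF}$ must therefore vanish, so
\[
E_{KK}=E_{KF}E_{FF}^{-1}E_{FK}=\widetilde O(\eta^4).
\]
It also follows that the orthogonal projector $\Pi$ onto $\ker E$ differs from the coordinate projector onto $K$ by $\widetilde O(\eta^3)$.

Choose $K_0\subset K$ with $|K_0|=m$, and regard $H'$ and $x'$ as supported on $K_0$. Write $H'=\sum_{i=1}^{r'}\lambda_iq_iq_i^T$ with orthonormal $q_i$. We add $r'+2$ {\em new} indices $i\in\{1,\ldots,r',+,-\}$, with the data
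\[
d_i=-(i+1)\,{\rm sign}\,\lambda_i,\quad y_i=\eta\tau\sqrt{(i+1)|\lambda_i|}\;q_i\quad(1\le i\le r'),\qquad d_\pm=\pm1,\quad y_\pm=\eta x'/2 .
\]
Let $D=\diag(d_i)$, and let $Y$ have the columns $y_i$. Then
\BE\label{eq:write}
-YD^{-1}Y^T=\eta^2\tau^2H' .
\EE
Let $X$ have the shape of $Y$, with the entry $-2\eta\tau^2$ in each position $(l,+)$, $l\in\cO$, and zeros elsewhere. With $E^\dagger$ denoting the pseudoinverse, put
\[
\widehat Y=\Pi Y+(I-\Pi)X=Y+X+\widetilde O(\eta^4),\qquad\widehat D=D+X^TE^\dagger X=D+\widetilde O(\eta^4).
\]
We replace $B$ by the first of the matrices
\[
\widehat B=\left[\begin{array}{cc}B&Q\widehat Y\\ \widehat Y^TQ^T&\widehat D\end{array}\right],\qquad
\widehat E=\left[\begin{array}{cc}E&\widehat Y\\ \widehat Y^T&\widehat D\end{array}\right].
\]
The columns of $\widehat Y$ have norm less than $\eta$, whereas the first $t$ pivots of $B$ exceed $\eta$ in modulus. Hence $\widehat B$ has the same first $t$ pivots as $B$, and $\widehat B^{(t)}=\widehat E$.

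We also need the new spectrum. Block elimination with the multiplier $E^\dagger X$ replaces $\widehat Y,\widehat D$ by $\Pi Y,D$. A second elimination with $D$, together with (\ref{eq:write}), shows that $\widehat E$ is congruent to
\[
(E+\eta^2\tau^2\,\Pi H'\Pi)\oplus D
\]
through a matrix $I+\widetilde O(\eta)$. The vectors $\Pi q_i$ lie in $\ker E$ and are orthonormal up to $\widetilde O(\eta^3)$. By Lemma \ref{lem:hw}(2), the nullity drops by exactly $r'$, and the nonzero eigenvalues of $\widehat B$ have modulus at least $\eta^2\tau^3/4$. If $r'=0$, they have modulus at least $1/2$.

{\em Step 2: the iteration after time $t$.} We watch the entries whose two indices are new or lie in $K\cup\cO$. By Lemma \ref{lem:sum}(3), each diagonal entry moves by only $\widetilde O(\eta)$. There are four kinds of pivots.
\begin{itemize}
\item Pivots with both indices in $F\setminus\cO$ do not affect the watched entries.
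\item The other pivots with an index in $F$ have diagonal gap at least $\eta^{-2}/4$. By Lemma \ref{lem:sum}(2), they change the watched entries by $\widetilde O(\eta^4)$ in total, apart from the annihilations themselves.
\item The remaining pivots with a new index have gap at least $1/2$. In the same sense, their total effect is $\widetilde O(\eta^2)$.
\item The last kind has both indices in $K$.
\end{itemize}
Let $t_1$ be the first time at which the level is at most $\eta^{3/2}$. Until a pivot of the last kind occurs, the block on $K$ is $\widetilde O(\eta^2)$. So there is no such pivot before $t_1$. Up to time $t_1$, a watched off-diagonal entry therefore keeps its value within $\widetilde O(\eta^2)$ until it is a pivot, and is $\widetilde O(\eta^2)$ afterwards. In particular, it is a pivot at most once.

Denote the current entries by $b_{pq}$. A rotation $(i,k)$, with $i$ new and $k\in K$, adds
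\[
-b_{ik}b_{iv}/d_i+\widetilde O(\eta^3)
\]
to $b_{kv}$ for every $v\in K\cup\cO$, including $v=k$. For $k,k'\in K$, the first of the rotations $(i,k)$ and $(i,k')$ adds $-y_i(k)y_i(k')/d_i+\widetilde O(\eta^3)$ to $b_{kk'}$, and the second adds $\widetilde O(\eta^3)$. If neither occurs before $t_1$, then $y_i(k)y_i(k')=\widetilde O(\eta^3)$. By (\ref{eq:write}), we obtain the first of the following facts.
\begin{itemize}
\item[(A)] At time $t_1$, the block on $K$ equals $\eta^2\tau^2H'+\widetilde O(\eta^3)$.
\item[(B)] Let $k\in K_0$ and $l\in\cO$. Between $t$ and $t_1$, up to a total error $\widetilde O(\eta^3)$, the entry $b_{kl}$ changes only by annihilation and by at most one addition of $\eta^2\tau^2x'_k$. The addition takes place if $|x'_k|>5\tau^2$.
\item[(C)] After time $t_1$, the pivots outside $K\times K$ change the watched entries by $\widetilde O(\eta^3)$ in total, apart from the annihilations themselves.
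\end{itemize}
For (B), only the rotation $(+,k)$ matters, and it makes the stated addition if it precedes the rotation $(+,l)$. If $|x'_k|>5\tau^2$, then $|y_+(k)|>\frac52\eta\tau^2$, so this rotation comes before $(+,l)$ and before $t_1$. Fact (C) follows from Lemma \ref{lem:sum}(2), since the off-diagonal norm at time $t_1$ is at most $n\eta^{3/2}$.

{\em Step 3: one repetition.} A repetition consists of two borderings. The first clears the entries $b_{kl}$, $k\in K_0$, $l\in\cO$, that are left from earlier steps. For it we take $\eta=\varphi^3$, $s=s_1:=\varphi^6g$, $H'=0$ and $x'=\xi\one$. We choose $\xi\in[1/(2n),1/n]$ so that
\[
|E_{kl}+\eta^2\tau^2\xi|\ge\eta^2\tau^2n^{-4}\qquad(k\in K_0,\ l\in\cO).
\]
This is possible because the excluded values have measure at most $n^{-2}/2$. By (B), at time $t_1$ each such $b_{kl}$ is either $\widetilde O(\eta^3)$ or larger than $2\varphi\eta^2$ in modulus. Let $t_2$ be the first time at which the level is at most $\varphi\eta^2$. By (A) and (C), no pivot in $K\times K$ occurs between $t_1$ and $t_2$. The entries of the second sort must then be annihilated in this period. Hence all these $b_{kl}$ are $\widetilde O(\eta^3)$ at time $t_2$.

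For the second bordering we take $\eta=\varphi$, $s=s_2:=\varphi^6s_1$ and $(H',x')=(H,x)$. This is allowed, since the nonzero eigenvalues now have modulus at least $s_1/2$ in the original units. Its time $t$ is the time $t_2$ above. Its set $K$ is the same as before, by Lemma \ref{lem:sum}(3), and we keep the same $K_0$. In the new units, $E_{kl}=\widetilde O(\varphi^3)=\widetilde O(\eta^3)$ for $k\in K_0$ and $l\in\cO$.

Fix $l\in\cO$. Consider the block on $K_0$ together with the vector $(b_{kl})_{k\in K_0}$, both divided by $\eta^2\tau^2$. By (A) and (B), at the new time $t_1$ this pair equals $(H,x)$ up to errors whose moduli sum to at most $5m\tau^2+\widetilde O(\eta)$. The part of the block on $K$ outside $K_0\times K_0$ has Frobenius norm $\widetilde O(\eta^3)$, and rotations within $K_0$ preserve this norm. By (C), this part contains no pivot while the level exceeds $\eta^2\tau^3$. Until the level first falls to $\eta^2\tau^3$ or below, our pair therefore performs a $\tau$-run from $(H,x)$, in which the deletions are the pivots $(k,l)$. This gives $Z$ pivots of modulus larger than $\eta^2\tau^3$ for each $l\in\cO$.

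{\em Step 4: conclusion.} After one repetition, the order has grown by $r+4$ and the nullity has dropped by $r$. We may replace $g$ by $\varphi^2\tau^3s_2/4\ge\tau^Cg$. The pivots just counted occur before the level first falls below the new $g$, so by Step 1 they are not changed by later borderings. We make $\nu$ repetitions and pad the matrix with zeros to order $n$. All intermediate matrices are leading principal submatrices of the final one and inherit its order for ties. The final matrix has Frobenius norm at most $n^2\le1/\tau$, and the proposition follows.
\end{proof}

\subsection{The worst-case number of rotations}
Combining the preceding results gives our main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,C_2,n_0>0$ such that, for $n\ge n_0$, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$,
\[
c\le\frac{W(n,\varepsilon)}{n^2\min\big\{L,\;n\log\big(2+L/(n\log n)\big)\big\}}\le C
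\]
over the real numbers, the complex numbers and the quaternions, for any fixed order of ties. If $\varepsilon\le n^{-C_2}$, the same bounds hold for the stopping criterion $\off(B^{(\ell)})\le\varepsilon\|B\|_F$. Both statements remain true for the one-sided method, and the lower bounds are attained by real $n\times n$ matrices $A$ with $\|A\|\|A^{-1}\|\le\sqrt3$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and $\off(B)\le\|B\|_F$. We prove the lower bounds in three ranges, with $C_2$ and $C_3$ sufficiently large.

First, let $L\ge C_3n\log n$. Apply Lemma \ref{lem:ex2} with $m=\lfloor n/4\rfloor-3$ and $T=\lfloor\log_9(cL/(n\log n))\rfloor\ge1$, and then Proposition \ref{prop:repeat} with $\nu=\lfloor n/40\rfloor$. If $c$ is small, then $\tau^{C\nu}>n\varepsilon$. We obtain a matrix with at least $cn^3\log(2+L/(n\log n))$ pivots of modulus larger than $n\varepsilon\|B\|_F$. Neither stopping criterion is met before the last of them.

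Next, let $C_2\log n\le L\le C_3n\log n$. In Lemma \ref{lem:ex1}, take the largest $J$ with $M+J\le n/4$. Then $M\ge cn$, $J$ is of order $\log n$, and we may take $\tau=n^{-C}\le n^{-2}$. Apply Proposition \ref{prop:repeat} with $\nu=\lfloor c\min\{L,n\}/\log n\rfloor\ge1$. For small $c$ its hypothesis holds and $\tau^{C\nu}>n\varepsilon$. This gives at least $cn^2\min\{L,n\}$ pivots of modulus larger than $n\varepsilon\|B\|_F$, which is the required order in this range.

Finally, let $L\le C_2\log n$. Put $J=\lfloor c_1L\rfloor$ with a small absolute constant $c_1$, and suppose that $J\ge1$. Let $(H,x)$ be the slow pair of Lemma \ref{lem:ex1}, with $\tau=2^{-CJ}$. Its order $M+J$ is at most $n/4$. Let $H_*$ be the direct sum of $\lfloor n/(2(M+J))\rfloor$ copies of $H$, and let $x_*$ consist of as many copies of $x$. Take
\[
B=\left[\begin{array}{cc}H_*&x_*\one^T\\ \one x_*^T&\Lambda\,\diag(1,\ldots,\lfloor n/2\rfloor)\end{array}\right],
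\]
padded with zeros, where $\Lambda$ is large. We have $\off(B)\le n$. By Lemma \ref{lem:sum}, the pivots in the columns of the second block change all other entries by $O(n^2/\Lambda)$ in total. The entries that join different copies thus keep an arbitrarily small Frobenius norm. Until the level first falls to $\tau$ or below, each copy together with each column of the second block performs a $\tau$-run. So there are $Z_*\ge cn^2J$ pivots of modulus larger than $\tau$. After $\lfloor Z_*/2\rfloor$ steps, at least half of them are still to come. By Lemma \ref{lem:sum}(1), the off-diagonal norm is then at least
\[
\tau\sqrt{Z_*}\ge c\,2^{-CJ}\off(B)>\varepsilon\,\off(B),
\]
provided that $c_1$ is small. Hence $W(n,\varepsilon)\ge cn^2L$.

If $J=0$, then $L$ is bounded, and we take $B=\Lambda\,\diag(1,\ldots,n)+\one\one^T$. For large $\Lambda$, at least half of the off-diagonal entries are still close to $1$ after $\lfloor N/2\rfloor$ steps. So $W(n,\varepsilon)\ge N/2$.

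For the one-sided method, note that adding a multiple of $I_n$ to $B$ changes no rotation. Write $B+2\|B\|I_n=A^TA$. Then $\|A\|\|A^{-1}\|\le\sqrt3$ and $\|A^TA\|_F\le3\sqrt n\,\|B\|_F\le n\|B\|_F$, so all the lower bounds carry over to $A$.
\end{proof}

\section{Conclusions}\label{sec5}
We have found the order of the worst-case number of rotations of the classical Jacobi method, for all large $n$ and all $0<\varepsilon\le1/2$. It is the same for real, complex and quaternion matrices, and for the two-sided and one-sided forms. The linear estimate is sharp in order for $\Theta(n)$ sweeps. Beyond that point the method is superlinear without any assumption on the spectrum, and Theorem \ref{thm:quad} shows how it benefits from well separated clusters. The results concern exact arithmetic and the largest-pivot rule. We have not optimized the constants, and the value of $n_0$ given by our construction is large. The lower bounds describe specially built matrices, and they do not address the number of sweeps on typical data.

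\end{document}
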